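# A Two-Ellipsoid Algorithm and the Price of Asphericity in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Online Convex Optimization (OCO) over a convex body $\mathcal K\subset\mathbb R^d$ given by a separation oracle and one feasible point. Recent work reduced the dependence of the regret on the asphericity $\kappa$ of $\mathcal K$ from linear to logarithmic. We show that this logarithm is the price of a badly placed feasible point, and that ill-conditioning itself costs exponentially less.

Let $s$ bound the Minkowski asymmetry of $\mathcal K$ about the known point. This affine invariant is at most $d$ at the centroid and $O(d^2)$ at a typical point. For $d\le s\le\kappa$ and one oracle call per round, we prove that the minimax expected regret is
$$\Theta\left(\min\left\{T,\ \sqrt T+d\log s+\frac{d\log\log\kappa}{\log d}\right\}\right).$$
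The upper bound rests on a randomized procedure that rounds $\mathcal K$ within a factor $\mathrm{poly}(d,s)$, using only $O(d)$ calls whenever $\kappa\le 2^{\mathrm{poly}(d)}$. Deterministic learners can be worse by an unbounded factor. With a membership oracle, a $\log\kappa$ term is unavoidable even for symmetric bodies.

## 1 Introduction

In OCO, a learner repeatedly picks a point of a convex set $\mathcal K$, suffers a convex loss, and competes with the best fixed point in hindsight. Online gradient descent has regret $O(\sqrt T)$ [1], but it projects onto $\mathcal K$. Separation-based algorithms avoid projections, at a cost governed by the *asphericity* $\kappa=R/r$, where $R$ and $r$ are the radii of an enclosing and an inscribed ball.

This cost has fallen steadily. The first bounds were $O(\kappa\sqrt T)$ [2, 3], and later $\kappa$ was moved to an additive term [4]. Mhammedi's ellipsoid algorithm [5] adapts to the shape of $\mathcal K$ while learning, and pays only an additive $d^2\log\kappa$. A logarithm looks like the natural limit, since merely finding a point of $\mathcal K$ takes order $d\log\kappa$ calls when $\kappa\ge d$ [6, 7].

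However, the algorithm of [5] is *given* a feasible point, which it uses as a starting center and a default action. We ask what this point is worth. Does the learner pay $\log\kappa$ because the set is thin, or because it may start in a corner? To separate these causes, we measure the position of the known point $c$ by its *asymmetry*, the least $s$ with $c-\mathcal K\subseteq s(\mathcal K-c)$. Squeezing $\mathcal K$ by a linear map can make $\kappa$ arbitrarily large, but leaves $s$ unchanged.

**Contributions.** We determine the minimax regret up to absolute constants for $d\le s\le\kappa$ (Corollary 5.1). Asymmetry costs $d\log s$, and asphericity costs $d\log\log\kappa/\log d$. In particular, for every convex body, one uniformly random feasible point makes the dependence on $\kappa$ doubly logarithmic.

The main ingredient is a rounding procedure that makes at most $10d\lceil\log_d\log\kappa\rceil$ calls and can precede any separation-based method (Theorem 4.1). Its randomness is essential: deterministic learners can suffer regret larger by a factor of order $\log d/\log\log d$, even against one fixed linear loss (Theorem 5.2).

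**Limitations.** The learner needs an upper bound on $s$. For $s<d$, we do not know whether the $d\log d$ term in our upper bound is necessary. We count oracle calls in exact arithmetic, and our second stage uses exact means of log-concave measures.

Table 1: Separation-based OCO, with unit Lipschitz constant and outer radius.

| Papers | Regret | Calls per round | Known point |
|---|---|---|---|
| [2, 3] | $O(\kappa\sqrt T)$ | $\tilde O(1)$ | center of the inner ball |
| [4] | $\tilde O(\sqrt{dT}+\kappa d)$ | $\tilde O(1)$ | center of the inner ball |
| [5] | $O(\sqrt{dT\log(\kappa dT)}+d^2\log(\kappa dT))$ | $O(\log(\kappa dT))$ | arbitrary |
| This paper | $O(\sqrt T+d\log(ds)+d\log_d\log\kappa)$ | $1$ | asymmetry at most $s$ |

**Related works.** Belloni and Freund [8] study the asymmetry of a point, and Xiong and Freund [9] study its effect on the best possible rounding factor. The shallow-cut method [10] computes a rounding with a number of calls proportional to $\log\kappa$. See [11] for isotropic rounding from membership queries. With a linear optimization oracle, coarse approximations of a body can be computed with no dependence on $\kappa$ [12, 13].

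Searching over the exponent of an unknown scale is folklore, and it underlies the $\log\log\kappa$ complexity of one-dimensional sampling [14]. Our procedure combines such a search with pooled tests, as in group testing [15], and with the log-determinant potential familiar from [16]. Our second stage combines two standard tools, Gaussian exponential weights [17] and center-of-gravity cuts [6]. The lower bound in terms of $s$ adapts the thickened cones of Chewi et al. [18] and the string-guessing argument of [19].

## 2 Preliminaries

Section 2.1 describes the model, and Section 2.2 introduces the geometric notions that we use.

### 2.1 Setup and Notation

Let $d\ge2$ and let $\mathcal K\subset\mathbb R^d$ be a convex body. On a query $x$, a *separation oracle* accepts if $x\in\mathcal K$. Otherwise it rejects and returns $v$ with $\langle v,x\rangle>\langle v,u\rangle$ for all $u\in\mathcal K$. A *membership oracle* only accepts or rejects. The body and its oracle are fixed in advance.

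In round $t\in[T]$, the learner makes at most one oracle call, plays $w_t$, and observes a subgradient $g_t\in\partial f_t(w_t)$ of a convex loss. It must satisfy $w_t\in\mathcal K$ almost surely on every instance. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(w_t)-\inf_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$

We move the known point to the origin, which at most doubles the outer radius. We write $\mathbb B(c,r)$ for a Euclidean ball, with $\mathbb B(r)=\mathbb B(0,r)$ and $\mathbb B=\mathbb B(1)$.

**Assumption 2.1.** The subgradients satisfy $\|g_t\|\le G$. Moreover, $0\in\mathcal K$, $-\mathcal K\subseteq s\mathcal K$, and $\mathbb B(c_0,r)\subseteq\mathcal K\subseteq\mathbb B(R)$ for some unknown $c_0$. The learner knows $T,G,r,R$ and $s\ge1$.

Throughout, $\kappa=R/r\ge3$, logarithms without a base are natural, and $\|x\|_A^2=x^\top Ax$.

### 2.2 Asymmetry, Sandwiches, and Gaps

The center of an inscribed ball of radius $r$ has asymmetry $O(\kappa)$. Most points do much better, as the next lemma shows (proof in Appendix A).

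**Lemma 2.1.** *With probability at least $1-\delta$, a uniformly random point of a convex body has asymmetry at most $d(d+1)/\delta$.*

We work with the symmetric hull $\mathcal S=\mathrm{conv}(\mathcal K\cup-\mathcal K)$. It contains both balls $\mathbb B(\pm c_0,r)$, so
$$\mathbb B(r)\subseteq\mathcal S\subseteq\mathbb B(R),\qquad \mathcal K\subseteq\mathcal S\subseteq s\mathcal K.\tag{1}$$

**Definition 2.1.** Let $W$ be invertible and $A\succ0$. The *gaps* of $(W,A)$ are the numbers $L_1,\dots,L_d$ such that $W^\top AW$ has eigenvalues $e^{-2L_i}$. The *width* is the largest gap. The pair is a *sandwich* if
$$W\mathbb B\subseteq\mathcal S\subseteq\{x:\|x\|_A\le1\}.$$

A sandwich of width $L$ satisfies $\mathcal S\subseteq e^LW\mathbb B$. By (1), the pair $(rI,R^{-2}I)$ is a sandwich of width $\log\kappa$.

## 3 Overview and Limitations of Previous Approaches

The algorithm of [5] maintains one outer ellipsoid and lowers its log-volume by order $1/d$ at each update. Center-of-gravity cuts guarantee a constant decrease. The log-volume may have to fall by $d\log\kappa$, so any analysis based on a fixed decrease per call gives a bound linear in $\log\kappa$.

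A well-placed feasible point permits much deeper cuts. If the oracle rejects $x$ with normal $v$, then $\langle v,x\rangle>0$, and (1) gives
$$|\langle v,y\rangle|\le s\langle v,x\rangle\qquad\text{for all }y\in\mathcal S.\tag{2}$$
A rejected query near the origin therefore confines the whole body to a very thin slab. The difficulty is to choose the scale of the query, since the oracle may return a hyperplane that barely separates.

Bisection on the exponent finds the right scale along one ray in $O(\log\log\kappa)$ calls. Treating $d$ directions in turn suggests a cost of $d\log\log\kappa$. This is still a factor $\log d$ above the optimum, which we reach by testing many directions in a single call.

## 4 Algorithm and Guarantees

We describe the algorithm in Section 4.1 and state its guarantees in Section 4.2.

### 4.1 Algorithm Overview and Design Rationale

The core subroutine narrows a sandwich. It takes a step length $\ell$ and an integer threshold $k\ge7$.

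> **Algorithm 1** $\mathrm{Refine}(W,A;\ell,k)$
>
> Set $n\leftarrow0$ and repeat:
> 1. Multiply $W$ on the right by an orthogonal matrix so that $W^\top AW=\mathrm{diag}(e^{-2L_i})$. Set $J\leftarrow\{i:L_i>k\ell\}$.
> 2. If $J=\emptyset$ or $n=10d$, return $(W/(n+1),\,A/(n+1))$.
> 3. Draw $\xi_i$ independently and uniformly from $[-1,1]$ for $i\in J$, and set $\xi_i=0$ for $i\notin J$.
> 4. Query $x=e^{2\ell}W\xi$ and set $n\leftarrow n+1$.
> 5. If $x$ is accepted, multiply every column of $W$ indexed by $J$ by $e^\ell$.
> 6. If $x$ is rejected with normal $v$, set $A\leftarrow A+vv^\top/(s\langle v,x\rangle)^2$.

**Accepted calls.** If a random point of an ellipsoid lies in $\mathcal S$, then a smaller copy of the whole ellipsoid almost certainly does too. One accepted call thus lowers *all* large gaps by $\ell$.

**Rejected calls.** A rejection acts like bringing *one* large gap down to $O(\ell)$, however large it was, and this can happen only $O(d)$ times. Starting from width about $d\ell$, the two kinds of call balance. Hence $O(d)$ calls divide the width by $d$.

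> **Algorithm 2** Two-ellipsoid algorithm for OCO, with confidence parameter $\delta\in(0,1)$
>
> *Stage 1 (rounding).* Make one call per round, and play $0$ in each of these rounds.
> 1. Set $\ell_0=\log((12d)^3s/\delta^2)$. Let $m\ge0$ be the least integer with $8d^m\ell_0\ge\log\kappa$.
> 2. Set $(W,A)\leftarrow(rI,R^{-2}I)$. For $j=m-1,\dots,0$, set $(W,A)\leftarrow\mathrm{Refine}(W,A;d^j\ell_0,7)$.
> 3. Set $\mathcal E=s^{-1}W\mathbb B$ and $\rho=se^{8\ell_0}$.
>
> *Stage 2 (learning).* Set $\eta=1/(eGR)$ and $\sigma^2=eR^2/\sqrt T$. Let $\nu$ have density $e^{-\|x\|^2/(2\sigma^2)}$ on $\rho\mathcal E$. In each remaining round $t$:
>
> 4. Query the mean $z_t$ of the normalized measure $\nu$.
> 5. If it is accepted, play $z_t$ and multiply the density by $e^{-\eta\langle g_t,x-z_t\rangle}$.
> 6. If it is rejected with normal $v_t$, play $0$ and restrict $\nu$ to $\{x:\langle v_t,x-z_t\rangle\le0\}$.

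**Feasibility.** The algorithm plays only the origin and accepted points. It is therefore feasible even when Stage 1 fails.

### 4.2 Algorithm Guarantees

The first two results are proved in Appendix B.

**Lemma 4.1.** *Let $7\le k\le q\le8d$ be integers and let $e^\ell\ge(12d)^3s$. Suppose that $(W,A)$ is a sandwich of width at most $q\ell$. With probability at least $1-e^{-\ell/2}$, Algorithm 1 returns a sandwich of width at most $(k+1)\ell$ after at most $q+d\,\frac{2k+1}{2k-6}$ calls.*

**Theorem 4.1 (Rounding).** *Under Assumption 2.1, Stage 1 makes at most $10d\lceil\log_d\log\kappa\rceil$ calls. With probability at least $1-\delta$,*
$$\mathcal E\subseteq\mathcal K\subseteq\rho\,\mathcal E,\qquad\text{where }\rho\le(12ds/\delta)^{24}.$$

After Stage 1, the parameter $\kappa$ plays no further role. This leads to our regret bound (proof in Appendix C).

**Theorem 4.2 (Main Regret).** *Under Assumption 2.1, for $T\ge2$ and possibly adaptive losses, Algorithm 2 with $\delta=1/T$ satisfies*
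$$\mathbb E[\mathrm{Reg}_T]\le GR\left(\sqrt T+70\,d\log(12dsT)+10\,d\lceil\log_d\log\kappa\rceil\right).$$

Since $d\log T\le2d\log d+2\sqrt T$, this bound is
$$O\big(GR(\sqrt T+d\log(ds)+d\log_d\log\kappa)\big).\tag{3}$$

**A random feasible point.** Suppose that the known point is uniform in an arbitrary convex body. Run Algorithm 2 with $s=2d^2T$. By Lemma 2.1, this value is invalid with probability at most $1/T$. The expected regret is therefore $O(GR(\sqrt T+d\log d+d\log_d\log\kappa))$.

## 5 Lower Bounds

The instances in the next two theorems use the same linear loss in every round, so they are also hard for offline optimization. The first theorem and its corollary are proved in Appendix D.

**Theorem 5.1.** *In each case below, for every randomized learner there is a polytope satisfying Assumption 2.1 on which $\mathbb E[\mathrm{Reg}_T]\ge\frac{GR}{12}\min\{T,\lfloor N\rfloor\}$.*

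*(a) Asphericity: $M:=\lfloor\log_{20d}\kappa\rfloor-1\ge1$, and $N=(d-1)\log_dM-2$.*

*(b) Asymmetry: $\max\{d,10^6\}\le s\le\kappa$, and $N=\frac{d-1}8\lfloor\log_9(\sqrt s/48)\rfloor$.*

*(c) Membership oracle only: $Q:=\lfloor\kappa/(6\sqrt d)\rfloor\ge1$, and $N=(d-1)\log_2(Q/5)-2$.*

*In (a) and (c), the polytope is symmetric about the origin. In (a) and (b), the oracle returns the first violated inequality of a fixed list.*

**Corollary 5.1 (Minimax Regret).** *For $d\le s\le\kappa$, the minimax expected regret under Assumption 2.1 is, up to absolute constants,*
$$GR\,\min\left\{T,\ \sqrt T+d\log s+\frac{d\log\log\kappa}{\log d}\right\}.$$

Taking $s=\kappa$ shows that the logarithm in [5] is necessary for an arbitrary feasible point. Part (c) shows that the hyperplanes are needed to beat it for a well-placed one.

When $\mathcal K$ is known, Jensen's inequality shows that randomization cannot lower the regret. With a separation oracle it can (proof in Appendix E).

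**Theorem 5.2.** *There is an absolute constant $L_0$ such that the following holds for $d\ge3$ and $\log\kappa\ge\max\{d,L_0\}$. For every deterministic learner, there is an origin-symmetric instance on which*
$$\mathrm{Reg}_T=\Omega\left(GR\min\left\{T,\ \frac{d\log\log\kappa}{\log\log\log\kappa}\right\}\right).$$

For example, take $T=d^2$, $s\le d$ and $\log\log\kappa=\log^2d$. Algorithm 2 has expected regret $O(GRd\log d)$, whereas deterministic learners suffer $\Omega(GRd\log^2d/\log\log d)$.

## 6 Discussion

**Other second stages.** A concern raised in [5] is that rounding may inflate the Lipschitz constant. This can be avoided. Write $\rho\mathcal E=\{x:\|x\|_{H_0}\le1\}$ and set $H=(H_0+R^{-2}I)/2$. In the variable $H^{1/2}x$, the body lies between $\mathbb B(1/(\sqrt2\rho))$ and $\mathbb B$, and subgradients have norm at most $\sqrt2GR$. Any separation-based method, including [5], can thus follow Stage 1 with $\kappa$ replaced by $\sqrt2\rho$.

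**The leading constant.** For large $d$, use Lemma 4.1 with $k=\lceil\log d\rceil$ and $q=\lfloor d/\log d\rfloor$. Each refinement then costs $(1+o(1))d$ calls and divides the width by $d^{1-o(1)}$. After rounding, the center-of-gravity method maximizes a linear function to constant relative accuracy in $O(d\log\rho)$ calls.

Together with the proof of Theorem 5.1(a), this determines the randomized complexity of finding, with probability $2/3$, a point of a symmetric body with half the optimal value. When $d\to\infty$ and $\log\log\kappa/\log^2d\to\infty$, it is $(1+o(1))\,d\log\log\kappa/\log d$.

**Sampling.** In each fixed dimension $d\ge2$, sampling from $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$ takes $\Theta(\log\kappa)$ first-order queries, even when the mode is known [18]. For even $V$, Theorem 4.1 lowers this to $O(\log\log\kappa)$ at any fixed total variation error.

To see this, normalize $V(0)=0$ and round $\{V\le1\}$, using gradients as separating normals. Let $\gamma$ be the gauge of $\rho\mathcal E$. Convexity gives $e^{-V}\le e^{1-\gamma}$, and rejection sampling from this envelope accepts with probability at least $1/(e^2d!\rho^d)$.

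## A Typical Points (Proof of Lemma 2.1)

Place the centroid at the origin. The Minkowski–Radon inequality states that $-\mathcal K\subseteq d\mathcal K$ (see [8]). Let $\alpha=\delta/d$. A uniform point $c$ lies in $(1-\alpha)\mathcal K$ with probability $(1-\alpha)^d\ge1-\delta$. In that case $\alpha\mathcal K\subseteq\mathcal K-c$, and so
$$c-\mathcal K\subseteq(d+1)\mathcal K\subseteq\tfrac{d+1}\alpha(\mathcal K-c).\qquad\square$$

## B Rounding (Proofs of Lemma 4.1 and Theorem 4.1)

**Proof of Lemma 4.1.** Let $W_J$ be $W$ with the columns outside $J$ set to zero. Call a query *misleading* if it is accepted although $e^\ell W_J\mathbb B\not\subseteq\mathcal S$.

**Misleading queries are rare.** Suppose that $e^\ell W_J\mathbb B\not\subseteq\mathcal S$. Then there is $u$ with $|\langle u,y\rangle|\le1$ on $\mathcal S$ and $\|W_J^\top u\|>e^{-\ell}$. Pick $i\in J$ with $|(W^\top u)_i|\ge e^{-\ell}/\sqrt d$.

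Acceptance requires $|\langle W^\top u,\xi\rangle|\le e^{-2\ell}$. Given the other coordinates, this confines $\xi_i$ to an interval of length at most $2\sqrt d\,e^{-\ell}$. There are at most $10d$ queries, so some query is misleading with probability at most $10d^{3/2}e^{-\ell}\le e^{-\ell/2}$. Assume from now on that none is.

**Invariants.** After $n$ calls,
$$W\mathbb B\subseteq(n+1)\mathcal S,\qquad\|y\|_A^2\le n+1\quad\text{for all }y\in\mathcal S.\tag{4}$$
Indeed, after an acceptance the new inner ellipsoid lies in $e^\ell W_J\mathbb B+W\mathbb B\subseteq\mathcal S+W\mathbb B$. After a rejection, (2) shows that $\|y\|_A^2$ grows by at most one on $\mathcal S$.

Let $D=W^\top AW$. Since $n+1\le11d$, (4) implies $D\preceq(11d)^3I$. Hence the potential $\Phi=\log\det(I+e^{2k\ell}D)$ satisfies
$$0\le\Phi\le d(2k+1)\ell.$$

**Counting acceptances.** An acceptance lowers every gap above $k\ell$ by $\ell$, and no step increases the width. After $j$ acceptances, the width is at most $\max\{k,q-j\}\ell$. So there are at most $q$ acceptances. None of them decreases $\Phi$.

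**Counting rejections.** A rejection replaces $D$ by $D+aa^\top$, where $a=W^\top v/(s\langle v,x\rangle)$. We have $\langle a,\xi\rangle=e^{-2\ell}/s$, so Cauchy–Schwarz gives $\sum_{i\in J}a_i^2\ge e^{-4\ell}/(ds^2)$. By the matrix determinant lemma, $\Phi$ increases by
$$\log\Big(1+\sum_i\frac{a_i^2}{e^{-2k\ell}+e^{-2L_i}}\Big)\ge\log\frac{e^{(2k-4)\ell}}{2ds^2}\ge(2k-6)\ell.$$
So there are at most $d(2k+1)/(2k-6)\le15d/8$ rejections.

**Output.** The total number of calls is below $10d$, so the algorithm stops with $J=\emptyset$. By (4), the rescaled pair is a sandwich. Rescaling adds $\frac32\log(n+1)\le\ell$ to each gap. $\square$

**Proof of Theorem 4.1.** Stage 1 runs Algorithm 1 exactly $m\le\lceil\log_d\log\kappa\rceil$ times, and each run makes at most $10d$ calls.

The initial width is at most $8d^m\ell_0$. By Lemma 4.1 with $k=7$ and $q=8d$, run $j$ reduces the bound on the width from $8d^{j+1}\ell_0$ to $8d^j\ell_0$. The total failure probability is at most $\sum_{j\ge0}e^{-d^j\ell_0/2}\le2e^{-\ell_0/2}\le\delta$.

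If no run fails, then (1) gives
$$s^{-1}W\mathbb B\subseteq\mathcal K\subseteq\mathcal S\subseteq e^{8\ell_0}W\mathbb B.$$
Finally, $\rho=(12d)^{24}s^9\delta^{-16}\le(12ds/\delta)^{24}$. $\square$

## C OCO Analysis (Proof of Theorem 4.2)

We use two classical facts.

- Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ [20].
- If a probability density is $e^{-\|x\|^2/(2\sigma^2)}$ times a log-concave function, then its covariance is at most $\sigma^2I$ [21].

Suppose that Stage 1 succeeds. Let $F$ be the set of accepted rounds of Stage 2, and let $n$ be the number of rejected ones. Let $Z_0$ and $Z$ be the initial and final total masses of $\nu$.

**Upper bound on the mass.** A rejection multiplies the mass by at most $1-1/e$. In an accepted round, let $X$ follow the normalized measure $\nu$ and consider $\lambda\mapsto\log\mathbb E\,e^{-\lambda\langle g_t,X-z_t\rangle}$. This function and its derivative vanish at zero. Its second derivative is a variance under an exponential tilt, and so is at most $\sigma^2G^2$. Therefore
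$$\log(Z/Z_0)\le\eta^2\sigma^2G^2T/2-n/e.\tag{5}$$

**Lower bound on the mass.** Fix $u\in\mathcal K$ and let $u'=(1-1/T)u$. The set $u'+\mathcal E/T$ lies in $\mathcal K$, so it survives all cuts. Integrating over it, pairing $u'+y$ with $u'-y$, and using $\cosh\ge1$, we get
$$Z\ge\exp\Big(\eta\sum_{t\in F}\langle g_t,z_t-u'\rangle-\frac{R^2}{2\sigma^2}\Big)\int_{\mathcal E/T}e^{-\|y\|^2/(2\sigma^2)}dy.\tag{6}$$
The substitution $y=x/(\rho T)$ shows that the integral is at least $(\rho T)^{-d}Z_0$.

**Conclusion.** Combining (5) and (6) with the choices of $\eta$ and $\sigma$ gives
$$\sum_{t\in F}\langle g_t,z_t-u'\rangle+nGR\le GR\sqrt T+eGRd\log(\rho T).$$
Replacing $u'$ by $u$ costs at most $GR$ in total. A round in which $0$ is played has regret at most $GR$, which accounts for the rejected rounds and for Stage 1. Failure of Stage 1 contributes at most $2GRT\delta=2GR$ in expectation. The theorem follows from $3+ed\log(\rho T)\le70d\log(12dsT)$. $\square$

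## D Randomized Learners (Proofs of Theorem 5.1 and Corollary 5.1)

Let $n=d-1$ and write points as $(h,y)\in\mathbb R\times\mathbb R^n$. Each polytope below lies in $[-2,2]^d$, contains a cube $[-\epsilon,\epsilon]^d$, and has maximal height $h=1$. After the map $(h,y)\mapsto\frac R3(h,y/\sqrt n)$, it lies in $\mathbb B(R)$ and contains $\mathbb B(R\epsilon/(3\sqrt d))$.

The loss is $-G$ times the first coordinate. Every round has nonnegative regret, and a round with $h<1/2$ has regret at least $GR/6$. Say that the learner *succeeds* if it plays a point with $h\ge1/2$ in the first $N$ rounds. We may replace $N$ by $\min\{T,\lfloor N\rfloor\}$ and assume that it is positive.

It suffices to give a finite distribution on polytopes under which, for every fixed seed, success has probability at most $1/2$. In (a) and (b), the oracle checks $|h|\le1$ first and then the constraints $(i,j)$ in lexicographic order.

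### D.1 Asphericity

Let $Q=20d$. For $i\in[n]$ and $j\in[M]$, draw depths $m_i\in[M]$ and digits $a_{ij}\in\{0,\dots,Q-1\}$, independently and uniformly. Put $\theta_{ij}=\sum_{j'\le j}a_{ij'}Q^{-j'}$. The polytope is defined by $|h|\le1$ and
$$C_{ij}:\quad|y_i-\theta_{ij}h|\le Q^{-j},\qquad i\in[n],\ j\le m_i.$$
It is symmetric and contains $(1,(\theta_{im_i})_i)$. We may take $\epsilon=Q^{-M}/2$, so its asphericity is at most $6\sqrt d\,Q^M\le\kappa$. We call $C_{im_i}$ the *last constraint* of coordinate $i$.

**The learner rarely sees every last constraint.** Fix the digits. For a given query, the first level $j\le M$ at which $C_{ij}$ fails does not depend on the depths. As the depths vary, the query therefore has at most $n+1=d$ possible answers: acceptance, or one constraint for each $i$.

Thus there are at most $d^N$ transcripts, even if each answer is labeled by its index $(i,j)$. If all last constraints are returned, the transcript determines the depths, since $m_i$ is the largest level returned for $i$. This event has probability at most $d^N/M^n\le1/4$.

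**The learner rarely succeeds otherwise.** Fix $i$ and condition on everything except $a_{im_i}$. Consider the run in which $C_{im_i}$ is deleted from the list. It does not depend on $a_{im_i}$, and it agrees with the true run until $C_{im_i}$ is returned.

If the true run succeeds without seeing $C_{im_i}$, then the first play with $h\ge1/2$ of the modified run satisfies this constraint. Consecutive digits shift $\theta_{im_i}h$ by at least $Q^{-m_i}/2$, so at most five digits allow this. The probability is at most $5/Q=1/(4d)$.

Summing over $i$ and adding the first event bounds the success probability by $1/2$. This proves (a). $\square$

### D.2 Asymmetry

Let $k=\lfloor\log_9(\sqrt s/48)\rfloor\ge1$ and $\epsilon_j=3^j9^{-k}/8$. For each $i\in[n]$, set $I_{i0}=[0,1]$. For $j\in[k]$, an independent fair coin selects $I_{ij}$ as the left or right third of $I_{i,j-1}$. Write $I_{ij}=[\alpha_{ij},\beta_{ij}]$. The polytope is defined by $|h|\le1$ and
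$$D_{ij}:\quad\alpha_{ij}h-\epsilon_j\le y_i\le\beta_{ij}h+\epsilon_j,\qquad i\in[n],\ 0\le j\le k.$$
It contains $(1,(\alpha_{ik})_i)$, and we may take $\epsilon=\epsilon_0/2$. Its asymmetry is at most $2/\epsilon=32\cdot9^k\le s$. Its asphericity is at most $48\sqrt d\,9^k\le\sqrt{ds}\le\kappa$.

Suppose that a point satisfies $D_{ij}$ for *both* outcomes of coin $(i,j)$. The two thirds have length $3^{-j}$ and are $3^{-j}$ apart, so
$$3^{-j}|h|\le2\epsilon_j.$$
This has two consequences. First, $|h|\le1/4$. Second, the point satisfies every $D_{ij'}$ with $j'>j$, because the endpoints move by at most $3^{-j}$ while $\epsilon_{j'}\ge3\epsilon_j$.

We can therefore scan the constraints while exposing coins lazily. On reaching an unexposed coin, move to the next coordinate if both outcomes satisfy the constraint. Otherwise expose the coin, in which case the scan stops there with probability at least $1/2$. Each scan exposes at most two coins in expectation, and its result depends only on exposed coins.

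Scan every query and every play. In $N$ rounds, at most $4N$ coins are exposed in expectation. After a feasible play with $h\ge1/2$ has been scanned, all $nk$ coins are exposed. By Markov's inequality, success has probability at most $4N/(nk)\le1/2$. This proves (b). $\square$

### D.3 Membership Oracles

Draw $a\in\{0,\dots,Q-1\}^n$ uniformly, and use the constraints $|h|\le1$ and $|y_i-a_ih/Q|\le1/Q$. Here $\epsilon=1/(2Q)$, so the asphericity is at most $\kappa$.

With binary answers, the first $N$ rounds have at most $2^{N+1}$ possible plays. A play with $h\ge1/2$ is feasible for at most $5^n$ values of $a$. Success thus has probability at most $2^{N+1}(5/Q)^n\le1/2$. This proves (c). $\square$

### D.4 The Minimax Rate

The upper bound in Corollary 5.1 follows from (3) and from the option of always playing $0$. For the lower bound, it suffices to treat the three terms separately, each truncated at $T$.

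- On $\mathbb B(R)$, the linear losses $\pm Gx_1$ with independent random signs force regret $\Omega(GR\sqrt T)$.
- Part (b) gives the term $d\log s$ whenever this exceeds an absolute constant. Otherwise the term is $O(\sqrt T)$.
- If $\log\kappa\ge d^{10}$, then $M\ge(\log\kappa)^{0.7}$, and part (a) has $\lfloor N\rfloor\ge\frac15d\log_d\log\kappa$. Otherwise $d\log_d\log\kappa\le10d=O(d\log s)$. $\square$

## E Deterministic Learners (Proof of Theorem 5.2)

We construct a resisting oracle that keeps the gaps large, and tilts each cut so that a point of large height survives. Normalize $G=R=1$, and call $h(x)=\langle e_1,x\rangle$ the height of $x$. Set
$$L=\log\kappa,\quad\tau=\sqrt L,\quad p=\frac1{\log L},\quad N=\Big\lfloor\frac{d\log L}{13\log\log L}\Big\rfloor,\quad Q=8N^2.$$
Since $d\le L$, a sufficiently large $L_0$ ensures $2\le N\le L^2$ and
$$r\le\frac1{8N},\qquad8N\le e^{(1-p)\tau},\qquad Qe^{-p\tau}\le\frac1{N+1},\qquad\log(5dQ^2)\le\tau.\tag{7}$$

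**State.** The oracle stores the set $X$ of accepted points and a set $V$ of cuts. Define
$$\mathcal O=\{x\in\mathbb B:|\langle v,x\rangle|\le1\ \ \forall v\in V\},\qquad A=I+\sum_{v\in V}vv^\top.$$
During the first $N$ queries,
$$\{\|x\|_A\le1\}\subseteq\mathcal O\subseteq\{\|x\|_A^2\le N+1\}.\tag{8}$$
The oracle also stores a matrix $P\succeq r^2I+\sum_{x\in X}xx^\top$, initially $r^2I$, and a point $u\in\mathcal O$, initially $e_1$.

Call the points of $\mathbb B(r)\cup X$ *protected*. Every protected $y$ satisfies $|\langle b,y\rangle|\le\|b\|_P$ for all $b$. We maintain that before query $n$, protected points lie in $\mathcal O$ and have $|h|\le n/(8N)$.

Write $P=WW^\top$ with $W^\top AW=\mathrm{diag}(e^{-2L_i})$ and $L_1\ge\dots\ge L_d$. The rows $\phi_i$ of $W^{-1}$ satisfy
$$\Big\|\sum_ic_i\phi_i\Big\|_P^2=\sum_ic_i^2,\qquad\Big\|\sum_ic_i\phi_i\Big\|_{A^{-1}}^2=\sum_ic_i^2e^{2L_i}.$$
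We describe the oracle while $L_2\ge\tau$, and then show that this holds throughout.

**Answering query $n$.** First *equalize*: multiply the first column of $W$ by $e^{L_1-L_2}$ and update $P$, so that $L_1=L_2$. Then apply the first applicable rule to the query $x$.

1. If $x$ was queried before, repeat the answer. Otherwise, if $x\notin\mathcal O$, separate it from $\mathcal O$.
2. If $|h(x)|>\frac{n+1}{8N}$, cut with $b=\pm\frac{8N}{n+1}e_1$ and $\lambda=\tau$.
3. If $|\langle\phi_j,x\rangle|>e^{pL_j}$ for some $j$ with $L_j\ge\tau$, cut with $b=\pm e^{-pL_j}\phi_j$ and $\lambda=L_j$.
4. Otherwise accept $x$, add it to $X$, and add $xx^\top$ to $P$.

**Making a cut.** Choose the sign so that $\langle b,x\rangle>1$, and let $B=e^{(1-p)\lambda}$. Under either rule, $\tau\le\lambda\le L_2$ and $\|b\|_{A^{-1}}\le B$. Also, $|\langle b,y\rangle|\le N/(N+1)$ for all protected $y$.

Choose $f\in\mathrm{span}(\phi_1,\phi_2)$ with $\langle f,u\rangle=0$, $\langle f,x\rangle\ge0$ and $\|f\|_{A^{-1}}=1$. Return
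$$v=b+QBf$$
and add it to $V$. Then $\langle v,x\rangle>1$. Since $\|f\|_P=e^{-L_2}$, we have $\|QBf\|_P\le Qe^{-p\lambda}\le1/(N+1)$. So all protected points remain in $\mathcal O$.

To update $u$, let $z=A^{-1}f$, using the old $A$. By (8), $z$ lies in the old body $\mathcal O$. Moreover,
$$\langle v,z\rangle\ge(Q-1)B,\qquad|\langle v,u\rangle|=|\langle b,u\rangle|\le B\sqrt{N+1}.$$
Hence $\mu=\langle v,u\rangle/\langle v,z\rangle$ satisfies $|\mu|\le1/(4N)$. Replace $u$ by $(u-\mu z)/(1+|\mu|)$. This point lies in the old body and is orthogonal to $v$, so it lies in the new body. It has moved by at most $1/(2N)$. Thus $h(u)\ge1/2$ after $N$ queries.

**The potential.** Define
$$\psi(t)=\log\det(I+e^{2t}PA)=\sum_i\log(1+e^{2(t-L_i)}),\qquad\Psi=\int_\tau^L\psi(t)\frac{dt}{t^2}.$$
Initially every gap equals $L$, so $\Psi\le d$. We bound the increments using (7) and the identity
$$\int_0^\infty\min\{(t-\alpha)_+,\,\beta-\alpha\}\frac{dt}{t^2}=\log\frac\beta\alpha,\qquad0<\alpha\le\beta.\tag{9}$$

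*Equalization* raises $\psi(t)$ by at most $\log2+2\min\{(t-L_2)_+,L_1-L_2\}$. It therefore raises $\Psi$ by at most $1+2\log(L_1/L_2)$. The largest gap never increases, so the terms $2\log(L_1/L_2)$ sum to at most $2\log(L/\tau)=\log L$.

*A cut* raises $\psi(t)$ by
$$\log\big(1+v^\top(e^{-2t}P^{-1}+A)^{-1}v\big)\le\log\big(1+\min\{e^{2t}\|v\|_P^2,\|v\|_{A^{-1}}^2\}\big).$$
We always have $\|v\|_{A^{-1}}\le2QB$. Under rule 2, the increment is at most $\log(5Q^2)+2\tau$, so $\Psi$ grows by at most $3$. Under rule 3, we also have $\|v\|_P\le2Qe^{-p\lambda}$, so the increment is at most
$$\log(5Q^2)+2\min\{(t-p\lambda)_+,(1-p)\lambda\}.$$
By (9), $\Psi$ then grows by at most $1+2\log(1/p)$.

*An acceptance* raises $\psi(t)$ by
$$\log\Big(1+\sum_i\frac{\langle\phi_i,x\rangle^2}{1+e^{2(L_i-t)}}\Big).$$
A term with $L_i<\tau$ is at most $(N+1)e^{2\tau}$, by (8). A term with $L_i\ge\tau$ is at most $e^{2pt}$, because rule 3 did not apply and $1+e^{2a}\ge e^{2pa}$ for all real $a$. The increment is therefore at most $2pt+3\tau$, and $\Psi$ grows by at most $2p\log(L/\tau)+3=4$.

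**The gaps stay large.** Apart from the total of $\log L$ for equalizations, each query adds at most $3\log\log L$ to $\Psi$. During the first $N$ queries, then,
$$\Psi\le d+\log L+\tfrac3{13}d\log L.$$
If $L_2$ fell below $\tau$, we would have
$$\Psi\ge2(d-1)\int_\tau^L\frac{t-\tau}{t^2}dt\ge(d-1)(\log L-2).$$
For $d\ge3$ and $\log L\ge30$, these bounds contradict each other. So the oracle can answer $N$ queries.

**Conclusion.** Run the learner for $\min\{T,\lfloor N/2\rfloor\}$ rounds with the loss $-h$. Submit both its queries and its plays to the oracle, withholding the answers to the plays. Let $\mathcal K$ be the final body $\mathcal O$.

This body is symmetric, lies between $\mathbb B(r)$ and $\mathbb B$, and is consistent with all answers. Extend the answers to a separation oracle for $\mathcal K$. Being deterministic, the learner repeats the same run on this fixed instance.

Its plays are feasible, so all of them were accepted and have height at most $(N+1)/(8N)\le1/4$. Since $h(u)\ge1/2$, each of these rounds has regret at least $1/4$. Later rounds have nonnegative regret, so $\mathrm{Reg}_T\ge\frac14\min\{T,\lfloor N/2\rfloor\}$. $\square$
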